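# PARTIALLY ASYNCHRONOUS ALGORITHMS FOR PAIRWISE CONVEX MINIMIZATION AND FOR NETWORKS WITH GAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unconstrained minimization of a sum of differentiable convex functions, each depending on at most two scalar variables, is considered. If each partial derivative of the cost is $L$-Lipschitz in its own variable, then the partially asynchronous gradient method with any fixed stepsize $0<\gamma<1/L$ is shown to drive the cost to its infimum, however large the bound on the delays. No diagonal dominance, monotonicity, or strict convexity is assumed. The cost error is $O(1/t)$ if the set of minimizers is nonempty and bounded, and it decreases geometrically under a Polyak–Łojasiewicz inequality. The price of asynchronism in these bounds is a nonexplicit constant that depends only on the dimension, the delay bound, and $\gamma L$. Underrelaxed dual relaxation is then studied for linear equality constrained problems with strictly convex separable costs, real valued conjugates, and a dual optimum. It converges for all such costs and all delay bounds if and only if every column of the constraint matrix has at most two nonzero entries.

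**Key words.** asynchronous algorithms, gradient methods, delay-independent stepsize, convex optimization, networks with gains

**AMS subject classifications.** 90C25, 90C35, 68W15

## 1. Introduction

This paper concerns the minimization of a convex function $f:\Re^n\to\Re$ by $n$ processors that do not wait for one another. We ask for which costs it is safe to choose the stepsize without knowing the delays.

We use the model of Tseng, Bertsekas, and Tsitsiklis [15]. Processor $i$ owns the scalar $x_i$. At the times in a set $\mathcal T_i$ it applies the $i$th component of a mapping $T$ to possibly outdated information:

$$
x_i(t+1)=\begin{cases}T_i(x^i(t))&\text{if }t\in\mathcal T_i,\\ x_i(t)&\text{otherwise,}\end{cases}
\qquad x^i(t)=\big(x_1(\tau_{i1}(t)),\dots,x_n(\tau_{in}(t))\big). \tag{1.1}
$$

The following is in force throughout.

*Assumption A (Partial Asynchronism).* For some positive integer $B$ and every $i$:

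(a) $t-B<\tau_{ij}(t)\le t$ for all $j$ and all $t\in\mathcal T_i$.

(b) Any $B$ consecutive times include an element of $\mathcal T_i$.

(c) $\tau_{ii}(t)=t$ for all $t\in\mathcal T_i$.

A *run* is a sequence that obeys (1.1) for $t\ge0$, with arbitrary initial values $x(1-B),\dots,x(0)$.

The known convergence results for (1.1) are mainly of two kinds. The first kind covers general smooth costs, but the stepsize must shrink as $B$ grows [3, § 7.5], [13], [14]. The second kind allows a fixed stepsize for every $B$, but requires $T$ to be monotone, or contractive or nonexpansive in a weighted maximum norm [1], [2], [5], [8], [15]. In particular, [15] treats weakly diagonally dominant quadratic programs and network flow problems with arc gains $\pm1$.

The closest recent work known to us is that of Wu, Liu, Magnússon, and Johansson. In [17] they treat quadratically penalized consensus problems, with vector components, using a delay-independent stepsize. They prove convergence for convex local costs, and a rate for strongly convex ones. In [16] they handle general smooth convex costs by a different algorithm, in which a master processor receives updates of random blocks chosen independently of the delays.

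The optimization problems of [15] share a second feature: no term of the cost couples more than two variables. We show that, for unconstrained convex problems, this feature can take the place of the norm condition.

*Assumption B (Pairwise Convexity).* There are real valued, convex, differentiable functions $f_i$ and $f_{ij}$ such that

$$f(x)=\sum_i f_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j).$$

Moallemi and Van Roy [11] study asynchronous algorithms for such costs under an additional condition of scaled diagonal dominance. For quadratic terms, a weak form of that condition follows from Assumption B [4]. For other terms it does not. Consider

$$f(x)=\tfrac12\max\{0,x_1-2x_2\}^2+\tfrac12\max\{0,x_2-2x_1\}^2$$

and a norm $\max_i|x_i|/w_i$. For small $\varepsilon>0$, a gradient step from one of the points $(2,1)\pm\varepsilon w$ increases the distance to the minimizer $(2,1)$, unless $w_1=2w_2$. The minimizer $(1,2)$ similarly requires $w_2=2w_1$. Thus no weighted maximum norm serves.

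Our main result (Proposition 3.1) is a descent inequality for the asynchronous gradient method. It holds under Assumption B for every $B$ and every stepsize below the reciprocal of the coordinatewise Lipschitz constant. It yields convergence of the cost, and rates of the same order as those of the synchronous method (Proposition 3.2). The proof rests on a rigidity property established in § 2. In § 4 we use the same property to extend the network flow theorem of [15] to arbitrary gains, and we show that it extends to no other constraint matrix.

## 2. Runs with an infinite past

We write $\|\cdot\|$ for the Euclidean norm, $\nabla_i f$ for the $i$th partial derivative, and $X^*$ for the set of minimizers of $f$. The vector $x$ with its $i$th component replaced by $\xi$ is denoted by $x|_i\xi$. A *box* is a product $Q=\prod_i[l_i,u_i]$ of compact intervals. Its upper and lower $i$th *faces* are given by $x_i=u_i$ and $x_i=l_i$.

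In this section $T$ may be any mapping that moves each component downhill and stops short of the minimum.

*Assumption C.* $T$ is continuous. For every $i$ and $x$, either $T_i(x)=x_i$ and $\nabla_if(x)=0$, or

$$(T_i(x)-x_i)\,\nabla_if(x|_iT_i(x))<0.$$

Since $\nabla_if$ is nondecreasing in $x_i$, Assumption C has the following consequence, together with its analogue for lower faces.

**(2.1)** *If $\nabla_if\ge0$ on the upper $i$th face of a box $Q$, then $T_i(y)\le u_i$ for all $y\in Q$, with equality only if $y_i=u_i$.*

An *ancient run* is a sequence $\{x(t)\}_{t\le0}$ that obeys (1.1) for all $t<0$. At each time there are only finitely many patterns of updates and delays. Hence, by a diagonal argument, a pointwise limit of time-shifted runs again obeys (1.1) and Assumption A. This remains true if $T$ varies and converges locally uniformly.

**PROPOSITION 2.1.** *Let Assumptions B and C hold. If $f(x(t))$ and $\|x(t)-x(t-1)\|$ are bounded above along an ancient run, then the run is constant and equal to an element of $X^*$.*

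We need two lemmas on derivatives evaluated at different points of a box.

**LEMMA 2.1.** *Let $\phi:\Re^2\to\Re$ be convex and differentiable. Let $E,W,N,S$ be points on the right, left, top, and bottom sides of a rectangle with sides parallel to the axes, width $w_1>0$, and height $w_2>0$. Then*

$$w_1\big(\nabla_1\phi(E)-\nabla_1\phi(W)\big)+w_2\big(\nabla_2\phi(N)-\nabla_2\phi(S)\big)\ge0. \tag{2.2}$$

*If equality holds, then $\phi$ has the same tangent plane at the four points and at the center of the rectangle.*

*Proof.* After scaling the coordinates, the rectangle is $[0,1]^2$. Write $E=(1,a)$, $W=(0,b)$, $N=(c,1)$, $S=(d,0)$, and let $\alpha$ and $\beta$ be the two differences in (2.2). Since $\nabla\phi$ is continuous, it suffices to prove the inequality for $a,b,c,d\in(0,1)$. By reflection we may take $c\le d$. Adding an affine function to $\phi$ changes neither $\alpha$ nor $\beta$, so we may also take $\phi(N)=\phi(S)=0$.

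The segment $NS$ contains the point $(\lambda,b)$, where $\lambda=bc+(1-b)d>0$. Hence

$$\phi(W)+\lambda\nabla_1\phi(W)\le\phi(\lambda,b)\le0.$$

With $p=(d-c)/d$ we have $(c,pb)=pW+(1-p)S$, so

$$-(1-pb)\nabla_2\phi(N)\le\phi(c,pb)\le p\,\phi(W)\le-p\lambda\nabla_1\phi(W).$$

Since $1-pb=\lambda/d$, this says that $\nabla_2\phi(N)\ge(d-c)\nabla_1\phi(W)$. Rotating the square by a half turn gives $-\nabla_2\phi(S)\ge-(d-c)\nabla_1\phi(E)$. Adding the two inequalities, and then exchanging the roles of the coordinates, we obtain

$$\beta+r\alpha\ge0,\qquad \alpha+r'\beta\ge0,$$

where $r=|c-d|<1$ and $r'=|a-b|<1$. Multiplying these by $1-r'$ and $1-r$ and adding gives $(1-rr')(\alpha+\beta)\ge0$. This proves (2.2).

Now let the four points be arbitrary and suppose that $\alpha+\beta=0$. Group the points by their tangent planes. By differentiability, the plane of one group lies strictly below $\phi$ at the points of every other group. Add a small linear function $v^Tx$ to the plane of one group, and take the maximum of all the planes. This convex function coincides, near each of the four points, with the (possibly modified) plane of that point. It can therefore be smoothed by convolution without changing its gradients there.

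Applying (2.2) to the smoothed function gives $v^T\nu\ge0$ for all small $v$, where $\nu$ is the sum of the outward unit normals of the sides in the chosen group. Thus $\nu=0$, so $E$ and $W$ share a tangent plane, and so do $N$ and $S$. The set on which $\phi$ equals a given tangent plane is convex, and the segments $EW$ and $NS$ meet. The two planes therefore coincide.

Finally, the center $m$ lies in the convex hull of the four points. Indeed, $v^T(E-m)\ge0$ whenever $v_1\ge|v_2|$, and the other points cover the other directions $v$. So no line strictly separates $m$ from the four points. $\square$

For a real valued, differentiable, convex function $f$, let

$$f^\infty(d)=\lim_{r\to\infty}\frac{f(x+rd)-f(x)}{r}.$$

This limit is independent of $x$ [12, Thm. 8.5]. It follows that $f^\infty(d)=\sup_x\nabla f(x)^Td$, and that $f^\infty$ is additive over the terms of a sum.

**LEMMA 2.2.** *Let Assumption B hold, let $Q$ be a box, and let $d\in\Re^n$. For each $i$ with $d_i\ne0$, let $y^i$ be a point that minimizes $d_ix_i$ over $x\in Q$. Then*

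$$\sum_{i:\,d_i\neq0} d_i\nabla_if(y^i)\le f^\infty(d).$$

*Proof.* It suffices to treat one term of $f$ and, after reflecting coordinates, to take $d\ge0$. The only nontrivial case is a term $\phi=f_{ij}$ with $d_i,d_j>0$. Let $P$ and $P'$ be the projections of $y^i$ and $y^j$ on the $(i,j)$ plane. Then $P_i\le P'_i$ and $P'_j\le P_j$.

If both $\nabla_i\phi(P)>\nabla_i\phi(P')$ and $\nabla_j\phi(P')>\nabla_j\phi(P)$, then $P\neq P'$ and $(\nabla\phi(P)-\nabla\phi(P'))^T(P-P')<0$, contrary to convexity. Therefore

$$d_i\nabla_i\phi(P)+d_j\nabla_j\phi(P')\le\max\{\nabla\phi(P)^Td,\ \nabla\phi(P')^Td\}\le\phi^\infty(d),$$

where $d$ stands for $(d_i,d_j)$. $\square$

*Proof of Proposition 2.1.* By Assumptions A(b) and C, a constant ancient run satisfies $\nabla f=0$. We therefore only need to prove constancy.

*Step 1: The run is bounded.* Otherwise there are times $s_k$ such that $\|x(s_k)\|\to\infty$ and $x(s_k)/\|x(s_k)\|\to d\ne0$. Since $f(x(s_k))$ is bounded above, convexity gives $f(rd)\le f(0)$ for all $r\ge0$. Thus $f^\infty(d)\le0$.

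The steps are bounded, so for large $k$ we have $d_ix_i(t)>d_ix_i(0)$ whenever $d_i\neq0$ and $s_k-B<t\le s_k$. Let $Q$ be the smallest box containing $x(t)$ for $s_k-B<t\le0$. If $d_i\ne0$, the minimum of $d_ix_i$ over $Q$ is first reached through an update, made at some time $t\ge s_k$, that strictly decreases $d_ix_i$. By Assumption C, the point $y^i=x^i(t)|_ix_i(t+1)$ of $Q$ satisfies $d_i\nabla_if(y^i)>0$. This contradicts Lemma 2.2.

*Step 2: The cost on the box of a bounded run.* Suppose that a nonconstant bounded ancient run exists. Choose one for which the set $I$ of nonconstant components is as small as possible. Let $Q=\prod_i[l_i,u_i]$ be the smallest box containing it, and let $m$ be the center of $Q$. With the constant components substituted, $f$ satisfies Assumption B as a function of the components in $I$. We denote its terms again by $f_i$ and $f_{ij}$.

For $i\in I$, let $y^i$ minimize $\nabla_if$ on the upper $i$th face, and let $z^i$ maximize it on the lower one. Every value $x_i(t)$ belongs to the compact set $T_i(Q)$, so $u_i$ and $l_i$ do too. Assumption C then gives $\nabla_if(y^i)\le0\le\nabla_if(z^i)$. Hence

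$$\sum_{i\in I}(u_i-l_i)\big(\nabla_if(y^i)-\nabla_if(z^i)\big)\le0.$$

Each $f_i$ contributes a nonnegative amount to this sum, by convexity. So does each $f_{ij}$, by Lemma 2.1 applied to the projections of $y^i,z^i,y^j,z^j$. All contributions therefore vanish, each $f_i$ is affine on $[l_i,u_i]$, and

$$\nabla_if(y^i)=\nabla_if(z^i)=0,\qquad\forall i\in I. \tag{2.3}$$

Let $\phi_{ij}\ge0$ be $f_{ij}$ minus its tangent plane at $(m_i,m_j)$. By the equality case of Lemma 2.1, the convex set $Z_{ij}=\{\phi_{ij}=0\}$ meets all four sides of $[l_i,u_i]\times[l_j,u_j]$. Moreover $\nabla_if(m)=\nabla_if(y^i)=0$ for $i\in I$. Consequently

$$f(x)=f(m)+\sum_{i<j}\phi_{ij}(x_i,x_j),\qquad\forall x\in Q, \tag{2.4}$$

where the sum is over pairs in $I$.

*Step 3: A smaller box contains the run.* Fix $i_0\in I$ and times $t_k\le0$ with $x_{i_0}(t_k)\to u_{i_0}$. Along a subsequence, $x(t_k+\cdot)$ converges to an ancient run $\bar x$ in $Q$ with $\bar x_{i_0}(0)=u_{i_0}$. By (2.1) and (2.3), a component cannot move onto a face of $Q$ (compare [15, Lemma 2.3(a)]). So $\bar x_{i_0}$ is constant. By the minimality of $I$, the whole run $\bar x$ is a constant $z\in X^*$. By (2.4), $(z_i,z_j)\in Z_{ij}$ for all pairs in $I$.

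Let $Q'=(z+Q)/2$. By convexity, $Z_{ij}$ meets all four sides of the corresponding rectangle of $Q'$. It therefore meets every horizontal and every vertical chord of that rectangle. Along such a chord, the derivative of $\phi_{ij}$ is thus nonnegative at the upper end and nonpositive at the lower end. By (2.4), for each $i\in I$, we have $\nabla_if\ge0$ on the upper $i$th face of $Q'$ and $\nabla_if\le0$ on the lower one. By (2.1), once $B$ consecutive iterates of our run lie in $Q'$, all later ones do.

Now $Q'$ is a neighborhood of $z$ relative to $Q$, and $x(t_k+t)\to z$ for every $t\le0$. So there are arbitrarily early strings of $B$ consecutive iterates in $Q'$. The whole run then lies in $Q'$, contradicting the definition of $Q$. $\square$

## 3. A general descent theorem

In this section $T(x)=x-\gamma\nabla f(x)$, with $\gamma>0$.

*Assumption D.* There are constants $L$ and $\theta$ such that $\gamma L\le\theta<1$ and

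$$|\nabla_if(x|_i\xi)-\nabla_if(x)|\le L|\xi-x_i|,\qquad\forall i,\ x,\ \xi.$$

Assumption D implies Assumption C, because a step changes $\nabla_if$ by at most $\theta|\nabla_if|$. Individual stepsizes and constants with $\gamma_iL_i\le\theta$ are covered by the substitution $x_i=\sqrt{\gamma_i}\,y_i$.

We measure the activity of a run at time $t$ by

$$\sigma(t)=\|\nabla f(x(t))\|+\frac1\gamma\max_{t-B<s\le t}\|x(s)-x(t)\|.$$

**PROPOSITION 3.1.** *There is a constant $C\geq1$, depending only on $n$, $B$, and $\theta$, such that under Assumptions A, B, and D every run satisfies*

$$f(x(t))+\frac{\gamma}{C}\sum_{r=s}^t\sigma(r)^2\le f(x(s))+C\gamma\,\sigma(s)^2,\qquad 0\le s\le t. \tag{3.1}$$

The usual proof of such an inequality absorbs the delay errors into the decrease obtained at each step, and this needs a small stepsize. We argue instead by downward induction on the number of directions along which $f$ is affine. Where $f$ nearly has one more such direction, the induction hypothesis gives descent. At each scale the remaining points form a bounded number of clusters, and an excursion that returns to its cluster can raise the cost only a little. The scheme of rescaling and counting symmetries is borrowed from geometric analysis; see, for example, [6].

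*Proof.* Replacing $f$ by $\gamma f$, we may take $\gamma=1$. Let $\mathcal F$ be the class of functions that satisfy Assumptions B and D with $\gamma=1$ and $L=\theta$. Constants below may depend on $n$, $B$, and $\theta$ without mention.

The increments of $\nabla_if$ along the $i$th coordinate are sums of increments of one sign. So each term of a function $f\in\mathcal F$ also satisfies Assumption D. A positive semidefinite $2\times2$ matrix is at most twice its diagonal, in the semidefinite order. It follows, first for smooth terms and then by convolution for all, that $f$ and its terms have 2-Lipschitz gradients. Write $F(t)=f(x(t))$ and $\Lambda=7n^2$. Then (1.1) gives $\|x(t+1)-x(t)\|\le2n\sigma(t)$, and hence

$$\|x(t+1)-x(t)\|\le\Lambda\sigma(t),\quad \sigma(t+1)\le\Lambda\sigma(t),\quad |F(t+1)-F(t)|\le\Lambda\sigma(t)^2. \tag{3.2}$$

For $x\in\Re^n$ and $\rho>0$, define

$$f_{x,\rho}(y)=\big(f(x+\rho y)-f(x)\big)/\rho^2.$$

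This function belongs to $\mathcal F$. The same change of variables carries runs for $f$ to runs for $f_{x,\rho}$ and divides $\sigma$ by $\rho$. To *normalize at time $t$* means to take $x=x(t)$ and $\rho=\sigma(t)>0$, and to shift $t$ to $0$. The resulting function lies in

$$\mathcal K=\{g\in\mathcal F\mid g(0)=0,\ \|\nabla g(0)\|\le1\}.$$

We give $\mathcal K$ a metric for locally uniform convergence of gradients. Then $\mathcal K$ is compact. To see this, transfer the tangent plane at $0$ of each two-variable term to the one-variable terms, make all terms vanish at $0$, and apply the Arzelà–Ascoli theorem to each term.

Our first lemma shows that it is enough to bound the overshoot of the cost.

**LEMMA 3.1.** *Let $\lambda>0$ and $f\in\mathcal F$. Suppose that every run for $f$ satisfies*

$$F(t)\le F(s)+\lambda\max_{s\le r\le t}\sigma(r)^2,\qquad 0\le s\le t. \tag{3.3}$$

*Then (3.1) holds for $f$ with a constant that depends only on $\lambda$.*

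*Proof.* We claim that there is an integer $K\geq1$, independent of $f\in\mathcal F$ and of the run, with the following property. If $t\ge K$ and $\sigma\le2\sigma(t)$ on $[t-K,t]$, then

$$F(r)\ge F(t)+9\lambda\sigma(t)^2\quad\text{for some }r\in[t-K,t]. \tag{3.4}$$

If not, take counterexamples with $K\to\infty$, normalize them at time $t$, and pass to a limit. We obtain an ancient run for a member of $\mathcal K$ with $\sigma\le2$, $F\le9\lambda$, and $\sigma(0)=1$. This contradicts Proposition 2.1.

To prove (3.1), we may take $s=0$. Cut $[0,t]$ at the multiples of $K$ into closed intervals $J_0,J_1,\dots$. Let $m_j$ be the maximum of $\sigma$ on $J_j$, and let $\delta_j$ be the change of $F$ across $J_j$. By (3.3), $\delta_j\le\lambda m_j^2$.

Call $j\ge1$ *active* if $m_j\ge m_{j-1}/2$. For active $j$, apply (3.4) at a time of $J_j$ where $\sigma=m_j$, and apply (3.3) to the two remaining parts of $J_{j-1}\cup J_j$. This gives

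$$\delta_{j-1}+\delta_j\le4\lambda m_j^2-9\lambda m_j^2+\lambda m_j^2=-4\lambda m_j^2.$$

Let $\Sigma=\sum_jm_j^2$, and let $\Sigma'$ be the same sum over active $j$. Then $\Sigma\le m_0^2+\Sigma'+\Sigma/4$. The active indices of one parity carry at least half of $\Sigma'$, and their pairs $\{j-1,j\}$ are disjoint. Hence

$$F(t)-F(0)\le-2\lambda\Sigma'+\lambda\Sigma\le-\tfrac12\lambda\Sigma+2\lambda m_0^2.$$

Since $m_0\le\Lambda^K\sigma(0)$ and $\sum_{r=0}^t\sigma(r)^2\le(K+1)\Sigma$, the lemma follows. $\square$

Let $\mathcal N(f)$ be the subspace of vectors $d$ for which $\nabla f(x)^Td$ is independent of $x$. For such $d$,

$$f(x+d)=f(x)+f^\infty(d),\qquad\forall x.$$

If $f$ is affine on a single line with direction $d$, then $f^\infty(d)=-f^\infty(-d)$, and so $d\in\mathcal N(f)$. Note also that $\mathcal N(f_{x,\rho})=\mathcal N(f)$. Put

$$\mathcal F_k=\{f\in\mathcal F\mid\dim\mathcal N(f)\ge k\}.$$

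Each set $\mathcal F_k\cap\mathcal K$ is closed, because the $k$-dimensional subspaces of $\Re^n$ form a compact set.

We prove (3.1) on $\mathcal F_k$ for $k=n+1,n,\dots,0$. The class $\mathcal F_{n+1}$ is empty. Fix $k\le n$, suppose that (3.1) holds on $\mathcal F_{k+1}$ with a constant $C\ge1$, and define

$$V(t)=F(t)+(C+1)\sigma(t)^2.$$

**LEMMA 3.2.** *There are an integer $K\geq1$ and an open subset $\mathcal U$ of $\mathcal K$, containing $\mathcal F_{k+1}\cap\mathcal K$, with the following property. For every $f\in\mathcal F$ and every run, if $\sigma(s)>0$ and $f_{x(s),\sigma(s)}\in\mathcal U$, then $V(t)<V(s)$ for some $t\in(s,s+K]$.*

*Proof.* If $k=n$, take $\mathcal U$ empty. Otherwise, suppose that for each $K$ the statement fails for the $1/K$-neighborhood of $\mathcal F_{k+1}\cap\mathcal K$. Normalize the counterexamples at time $s$ and pass to a limit. We obtain a run for a function in $\mathcal F_{k+1}\cap\mathcal K$ with $x(0)=0$, $\sigma(0)=1$, and $V(t)\ge C+1$ for all $t\geq0$.

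Let $S(t)=\sum_{r=0}^t\sigma(r)^2$. The induction hypothesis gives $F(t)+S(t)/C\le C$. Together with the bound on $V$, this yields $\sigma(t)^2\ge S(t)/(C^2+C)$. So $S(t)$ grows at least geometrically. On the other hand, convexity and (3.2) give

$$F(t)\ge-\|x(t)\|\ge-\Lambda\sqrt{tS(t)}.$$

Thus $S(t)/C\le C+\Lambda\sqrt{tS(t)}$, so $S(t)=O(t)$. This is a contradiction. $\square$

The next lemma uses the classical observation that every large finite set in $\Re^n$ contains a nearly straight angle (cf. [9]).

**LEMMA 3.3.** *There is an integer $M\geq1$ with the following property. Let $f\in\mathcal F$, $\dim\mathcal N(f)=k$, and $\rho>0$. Suppose that pairs $(z^p,\rho_p)$ satisfy*

$$\rho/2<\rho_p\le\rho,\qquad f_{z^p,\rho_p}\in\mathcal K\setminus\mathcal U,\qquad \operatorname{dist}(z^p-z^q,\mathcal N(f))>M\rho\quad(p\ne q).$$

*Then there are at most $M$ such pairs.*

*Proof.* Suppose that there is a counterexample for every $M$. By scaling we may take $\rho=1$, so that $\|\nabla f(z^p)\|\le1$. Translating $z^p$ along $\mathcal N(f)$ does not change $f_{z^p,\rho_p}$, so we may take every $z^p$ orthogonal to $\mathcal N(f)$.

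Given $\varepsilon>0$, partition the closed unit ball into finitely many cells of diameter at most $\varepsilon$. Color each pair $p<q$ by the three cells containing

$$\nabla f(z^p),\qquad\nabla f(z^q),\qquad (z^q-z^p)/\|z^q-z^p\|.$$

For large $M$, Ramsey's theorem provides $p<q<r$ whose three pairs have the same color. Let $d$ and $d'$ be the unit vectors from $z^q$ toward $z^r$ and $z^p$. Then $\|d+d'\|\le\varepsilon$, and the gradients at the three points differ by at most $\varepsilon$. The derivative of $f$ along each of the two segments is monotone, so it varies by at most $\varepsilon$. Hence $g=f_{z^q,\rho_q}$ satisfies

$$0\le(\nabla g(\tau v)-\nabla g(0))^Tv\le2\varepsilon,\qquad 0\le\tau\le M,\quad v\in\{d,d'\}.$$

Let $\varepsilon\to0$ and $M\to\infty$, and pass to a subsequence along which $g$, $d$, and $\mathcal N(f)$ converge. The limit $\bar g$ lies outside the open set $\mathcal U$. The subspace $\mathcal N(\bar g)$ contains the $k$-dimensional limit of $\mathcal N(f)$, and $\bar g$ is affine on a line orthogonal to that limit. Thus $\bar g\in\mathcal F_{k+1}\cap\mathcal K\subset\mathcal U$, a contradiction. $\square$

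**LEMMA 3.4.** *Let $f\in\mathcal F$ and $M\geq1$. If a run satisfies $\sigma(s)\le\rho$ and $\operatorname{dist}(x(t)-x(s),\mathcal N(f))\le M\rho$ for some $t\ge s$, then*

$$F(t)\le F(s)+6nM^2\rho^2.$$

*Proof.* Write $x(t)=x(s)-d+e$, with $d\in\mathcal N(f)$ and $\|e\|\le M\rho$. Let $Q$ be the smallest box containing $x(r)$ for $s-B<r\le t$. For each $i$ with $d_i\ne0$, consider the first time $r$ in this range at which $d_ix_i(r)$ is minimal.

If $r>s$, this value was reached by an update. As in Step 1 of § 2, Assumption C gives a point $y^i$ on the corresponding face of $Q$ with $d_i\nabla_if(y^i)>0$.

If $r\le s$, take $y^i=x(r)$. Then $|\nabla_if(y^i)|\le2\rho$. Furthermore,

$$0\le d_i(x_i(t)-x_i(r))=d_i(x_i(s)-x_i(r)+e_i)-d_i^2,$$

so $|d_i|\le2M\rho$.

Lemma 2.2 now gives $f^\infty(d)\ge-4nM\rho^2$. Therefore

$$F(t)=f(x(s)+e)-f^\infty(d)\le F(s)+M\rho^2+M^2\rho^2+4nM\rho^2.\qquad\square$$

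We return to the proof of Proposition 3.1. Let $K$, $\mathcal U$, and $M$ be as in Lemmas 3.2 and 3.3. By Lemma 3.1, it suffices to prove (3.3), with a uniform $\lambda$, when $\dim\mathcal N(f)=k$.

Fix a run and times $s\le t$, and let $m$ be the maximum of $\sigma$ on $[s,t]$. Say that a time $r\in[s,t]$ has *level* $j\ge0$ if $2^{-j-1}m<\sigma(r)\le2^{-j}m$. Starting from $r=s$, we advance through $[s,t]$ by the first applicable rule below.

(i) If $r>t-K$ or $\sigma(r)=0$, stop.

(ii) If $f_{x(r),\sigma(r)}\in\mathcal U$, advance to a time in $(r,r+K]$ at which $V$ is smaller, using Lemma 3.2.

(iii) Otherwise, let $j$ be the level of $r$. Let $r'$ be the last time of level $j$ in $[r,t-1]$ such that $\operatorname{dist}(x(r')-x(r),\mathcal N(f))\le M2^{-j}m$. Advance to $r'+1$.

By Lemma 3.4 and (3.2), a move of type (iii) at level $j$ increases $V$ by at most $C_14^{-j}m^2$, where $C_1=6nM^2+\Lambda+(C+1)\Lambda^2$. Because $r'$ is chosen last, the starting points of any two such moves at level $j$ are more than $M2^{-j}m$ apart modulo $\mathcal N(f)$. By Lemma 3.3, there are at most $M$ such moves at each level. The total increase of $V$ is therefore at most $\frac43MC_1m^2$.

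When we stop, either the run stays constant from then on, or fewer than $K$ steps remain. By (3.2),

$$F(t)\le F(s)+\big(C+1+\tfrac43MC_1+K\Lambda\big)m^2.$$

This is (3.3). The induction is complete, and the case $k=0$ is the proposition. $\square$

We now derive convergence and rates. Let $f^*=\inf f\ge-\infty$.

**PROPOSITION 3.2.** *Let Assumptions A, B, and D hold, and let $x(t)=x(0)$ for $t\le0$. There is a constant $C'$, depending only on $n$, $B$, and $\theta$, for which the following hold.*

(a) *$f(x(t))\to f^*$. In particular, every limit point of the run is a minimizer.*

(b) *If $X^*$ is nonempty and $R=\sup_t\operatorname{dist}(x(t),X^*)$ is finite, then*

$$f(x(t))-f^*\le\frac{C'R^2}{\gamma t},\qquad\forall t\ge1.$$

*The run stays in the level set $\{f\le f(x(0))+C'\gamma\|\nabla f(x(0))\|^2\}$, so $R$ is finite whenever $X^*$ is nonempty and bounded.*

(c) *If $f^*$ is finite and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for some $\mu>0$ and all $x$, then the run converges to a minimizer, and*

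$$f(x(t))-f^*\le C'e^{-\gamma\mu t/C'}\big(f(x(0))-f^*\big).$$

*Proof.* As before, take $\gamma=1$. Note that $\sigma(0)=\|\nabla f(x(0))\|$.

(a) If $\sum_t\sigma(t)^2=\infty$, then $F(t)\to-\infty$ by (3.1). Otherwise $\|x(t)\|=O(\sqrt t)$ by (3.2), and $\sqrt s\,\sigma(s)\to0$ along some sequence of times $s\to\infty$. For every $y$ and all $t\ge s$, convexity and (3.1) give

$$F(t)\le f(y)+\sigma(s)\|x(s)-y\|+C\sigma(s)^2.$$

Letting $s$ run through that sequence, we obtain $\limsup_tF(t)\le f(y)$.

For (b) and (c), define

$$G(s)=\sup_{t\ge s}\Big\{F(t)-f^*+\frac1C\sum_{r=s}^t\sigma(r)^2\Big\}.$$

By this definition and (3.1),

$$F(s)-f^*\le G(s)\le F(s)-f^*+C\sigma(s)^2,\qquad G(s+1)\le G(s)-\sigma(s)^2/C. \tag{3.5}$$

(b) We have $F(s)-f^*\le R\sigma(s)$ and $\sigma(0)\le2R$. Hence $G(0)\le6CR^2$, and (3.5) gives $\sigma(s)\le3CR$ for all $s$. It follows that $G(s)\le4C^2R\sigma(s)$, so

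$$G(s+1)\le G(s)-\frac{G(s)^2}{16C^5R^2}.$$

As long as $G$ is positive, $1/G$ therefore increases by at least $1/(16C^5R^2)$ at each step. This proves the rate. The statement about the level set is (3.1) with $s=0$.

(c) We may assume that $f$ is not constant. Since $\nabla f$ is 2-Lipschitz, $\|\nabla f\|^2\le4(f-f^*)$. Thus $\mu\le2$ and $G(0)\le5C(F(0)-f^*)$. By (3.5), $G(s)\le(3C/\mu)\sigma(s)^2$, and so

$$G(s+1)\le\Big(1-\frac{\mu}{3C^2}\Big)G(s).$$

This proves the bound. It also shows that $\sigma(s)$ tends to zero geometrically, so the run converges by (3.2). $\square$

Two of the hypotheses are seen to be necessary from $f(x)=\frac12(x_1-x_2)^2$, for which $L=1$. If $\gamma=1$, then $T$ exchanges the two components and the synchronous iteration oscillates, as noted in [15]. If $\gamma=\frac12$, we obtain an agreement algorithm that can fail when the delays are unbounded [3, p. 484]. The restriction to two variables per term is examined in the next section.

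## 4. Strictly convex cost network flow problems with gains

Let $A=[a_{ik}]$ be an $n\times m$ matrix with columns $a_k$, and consider the problem

$$\text{Minimize }\ \sum_{k=1}^mc_k(\xi_k)\qquad\text{subject to }\ A\xi=b. \tag{4.1}$$

Each $c_k:\Re\to(-\infty,+\infty]$ is proper, lower semicontinuous, and strictly convex on its domain. If every column of $A$ has at most two nonzero entries, then (4.1) is a network flow problem with gains of arbitrary size and sign.

Let $g_k$ be the conjugate of $c_k$. The dual problem is to minimize, over price vectors $x\in\Re^n$,

$$f(x)=\sum_kg_k(a_k^Tx)-b^Tx. \tag{4.2}$$

We impose the same conditions as in [15, § 4].

*Assumption E.* Every $g_k$ is real valued, and the set $X^*$ of minimizers of (4.2) is nonempty.

Each $g_k$ is then differentiable [12, Thm. 26.3], and any $z\in X^*$ gives the optimal flows $\xi_k=g_k'(a_k^Tz)$. No Lipschitz condition is assumed. Among the minimizers of $\eta\mapsto f(x|_i\eta)$, let $h_i(x)$ be the one nearest to $x_i$. The *relaxation method* is (1.1) with

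$$T(x)=(1-\gamma)x+\gamma h(x),\qquad0<\gamma<1. \tag{4.3}$$

**PROPOSITION 4.1.** *Fix $A$ and $\gamma\in(0,1)$. The following are equivalent.*

(a) *Every column of $A$ has at most two nonzero entries.*

(b) *For all $c_1,\dots,c_m$ and $b$ satisfying Assumption E, and for every $B$, every run of the relaxation method converges to an element of $X^*$.*

We first prove two lemmas under condition (a) and Assumption E. In this case $f$ satisfies Assumption B. Given $z\in X^*$, move the origin to $z$ and subtract from each $g_k$ its tangent there. Since $\nabla f(z)=0$, we obtain

$$f(x)=f(0)+\sum_k\psi_k(a_k^Tx), \tag{4.4}$$

where each $\psi_k$ is convex, differentiable, and minimal at $0$.

**LEMMA 4.1.** *The mapping (4.3) is well defined and satisfies Assumption C.*

*Proof.* By (4.4), every term of $\nabla_if(x|_i\eta)$ is nonnegative for large positive $\eta$ and nonpositive for large negative $\eta$. Its zeros thus form a nonempty closed interval $H_i(x)$, and $h_i(x)$ is the projection of $x_i$ on this interval.

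Let $\kappa$ bound the absolute ratios of nonzero entries within a column. If $\|x-y\|\le\varepsilon$, then comparison term by term gives

$$\nabla_if(y|_i(\eta-\kappa\varepsilon))\le\nabla_if(x|_i\eta)\le\nabla_if(y|_i(\eta+\kappa\varepsilon)).$$

So every point of $H_i(x)$ is within $\kappa\varepsilon$ of $H_i(y)$, and conversely. Hence $h_i$ is continuous.

Finally, $h_i(x)=x_i$ exactly when $\nabla_if(x)=0$. If $h_i(x)>x_i$, then $\nabla_if(x|_i\eta)<0$ for $x_i\le\eta<h_i(x)$. The opposite case is symmetric. $\square$

The next lemma replaces the nonexpansiveness used in [15]. Its proof combines a doubling of variables, as in [10], with a proximity argument of the type used in [7].

**LEMMA 4.2.** *There is a constant $\Gamma$, depending only on $A$, with the following property. For every $z\in X^*$ and $\varepsilon>0$, there is a box $Q$ such that*

$$z+[-\varepsilon,\varepsilon]^n\subset Q\subset z+[-\Gamma\varepsilon,\Gamma\varepsilon]^n$$

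*and $T(Q)\subset Q$ for every $T$ satisfying Assumption C.*

*Proof.* Take $z=0$ and use (4.4). Describe a box $Q$ by the vector $v=(u,-l)\in\Re^{2n}$, and call $v$ feasible if all its entries are at least $\varepsilon$. For each nonzero column write $a_k^Tx=\alpha x_i+\beta x_j$, omitting the second summand if there is only one nonzero entry. Define the linear functions

$$r_k(v)=\max_{x\in Q}\alpha x_i+\min_{x\in Q}\beta x_j,\qquad \tilde r_k(v)=\min_{x\in Q}\alpha x_i+\max_{x\in Q}\beta x_j,$$

and put

$$\Phi(v)=\sum_k\big(\psi_k(r_k(v))+\psi_k(\tilde r_k(v))\big).$$

Because $\psi_k'$ is nondecreasing, the derivative of the $k$th summand with respect to $u_i$ is the minimum of $a_{ik}\psi_k'(a_k^Tx)$ over the upper $i$th face. Its derivative with respect to $l_i$ is the maximum of the same quantity over the lower face.

At a minimizer of $\Phi$ over the feasible set, $\partial\Phi/\partial u_i\ge0$ and $\partial\Phi/\partial l_i\le0$. Hence $\nabla_if\ge0$ on the upper $i$th face and $\nabla_if\le0$ on the lower one, and (2.1) gives $T(Q)\subset Q$. It remains to find a minimizer with entries at most $\Gamma\varepsilon$.

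Prescribing a weak sign for each $r_k$ and each $\tilde r_k$ divides the nonnegative orthant into finitely many polyhedral cones. Fix finite sets of generators for these cones, and let $\omega$ be the smallest positive entry of any generator. Write a feasible $v$ as $\sum_p\lambda_pv^p$, where $\lambda_p\ge0$ and the $v^p$ generate one of the cones. Set

$$\bar v=\sum_p\min\{\lambda_p,\varepsilon/\omega\}\,v^p.$$

Each entry of $\bar v$ either equals the corresponding entry of $v$, or receives at least $\varepsilon$ from a truncated summand. So $\bar v$ is feasible. Each $r_k(\bar v)$ lies between $0$ and $r_k(v)$, and likewise for $\tilde r_k$, so $\Phi(\bar v)\le\Phi(v)$. The entries of $\bar v$ are at most $\Gamma\varepsilon$, with $\Gamma$ determined by the generators. The infimum of $\Phi$ is therefore attained within this compact set. $\square$

*Proof of Proposition 4.1.* Suppose that (a) holds. A box with $T(Q)\subset Q$ that contains $B$ consecutive iterates contains all later ones. By Lemmas 4.1 and 4.2, every run is therefore bounded. So for some $t_k\to\infty$, the shifted runs $x(t_k+\cdot)$ converge to a bounded ancient run. By Proposition 2.1, this limit is a constant $z\in X^*$.

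For every $\varepsilon>0$, some $B$ consecutive iterates thus lie in $z+[-\varepsilon,\varepsilon]^n$. By Lemma 4.2, all later ones lie in $z+[-\Gamma\varepsilon,\Gamma\varepsilon]^n$. Hence $x(t)\to z$.

For the converse we adapt a standard type of counterexample (cf. [3, § 7.1]). Suppose that $a_1$ has $q\ge3$ nonzero entries. Zero rows of $A$ play no role and may be deleted. Take $b=0$, $c_1(\xi)=\xi^2/2$, and $c_k(\xi)=\xi^2/(2\varepsilon)$ for $k>1$. Then Assumption E holds, and

$$f(x)=\tfrac12x^THx,\qquad H=a_1a_1^T+\varepsilon\sum_{k>1}a_ka_k^T.$$

Let $D$ be the diagonal part of $H$. Put $v_i=1/a_{i1}$ where $a_{i1}\ne0$, and $v_i=0$ elsewhere. As $\varepsilon\to0$, we have $v^THv/v^TDv\to q$. So for small $\varepsilon$, the matrix $D^{-1}H$ has a real eigenvalue greater than $2$.

Let every processor update at every time, using the values that the other components had at the latest multiple of $B$. Here $h(x)=x-D^{-1}Hx$, and $h_i$ does not depend on $x_i$. Therefore

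$$x((j+1)B)=\Big(I-\big(1-(1-\gamma)^B\big)D^{-1}H\Big)x(jB).$$

For large $B$ this matrix has an eigenvalue below $-1$. The run started at a corresponding eigenvector is unbounded. $\square$

The first half of the proof uses only Assumption C. It therefore also gives convergence of the prices under the gradient method, for networks with gains whose dual cost satisfies Assumptions D and E. In that case Lemma 4.2 shows that Proposition 3.2(b) holds with $R\le\Gamma\sqrt n\,\operatorname{dist}(x(0),X^*)$, even if $X^*$ is unbounded.

The second half applies to $f(x)=\frac12(x_1+x_2+x_3)^2$, for which (4.3) is the gradient iteration. Thus, if a single term may involve three variables, no fixed stepsize $\gamma<1/L$ is safe for every $B$.

## 5. Conclusion and extensions

For smooth pairwise convex costs, the gradient method with stepsize below $1/L$ tolerates every finite delay bound. Its convergence rates keep their synchronous order, up to a constant that does not depend on the cost. For dual relaxation, the same pairwise structure exactly identifies the constraint matrices for which convergence is independent of the delays.

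Three questions are left open. First, the constant in Proposition 3.1 comes from compactness, and we have no explicit bound on its growth with $n$ and $B$. Second, for a general pairwise convex cost with several minimizers, we have proved convergence of the cost but not of the iterates. Convergence of the iterates is established when the minimizer is unique, under the inequality of Proposition 3.2(c), and for the network problems of § 4. Third, the descent theorem has been proved only without constraints on $x$.
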